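# An order-sharp accuracy bound for a three-term conjugate gradient algorithm with modified gradient-differences on approximately quasiconvex problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guo and Wan proved convergence of their three-term conjugate gradient algorithm on non-convex problems assuming that $s_k^Ty_k$ has a positive lower bound. We remove this assumption and determine the worst-case accuracy of the unmodified algorithm up to an absolute factor. Let the objective be bounded below, have an $L$-Lipschitz gradient, and violate the inequality defining quasiconvexity by at most $\eta$. For arbitrary standard Wolfe steps with curvature parameter $\sigma$, we prove that $\liminf_k\|g_k\|\le4\sqrt{L\eta}/(1-\sigma)$. Any tolerance $\varepsilon$ exceeding this threshold by a fixed factor is reached in $O(\varepsilon^{-2}\log(1/\varepsilon))$ iterations. For all Wolfe parameters, smooth coercive examples in the plane show that the constant $4$ cannot be replaced by a number below $1/2$. If the modified gradient-difference is replaced by the ordinary one, the worst-case limiting gradient norm over the same class is infinite for every $\eta>0$.

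**Keywords:** conjugate gradient method; Wolfe line search; global convergence; approximate quasiconvexity; iteration complexity

**Mathematics Subject Classification:** 90C26, 90C30, 65K05

## 1. Introduction

Conjugate gradient (CG) methods store only a few vectors, which makes them a standard choice for large instances of

$$\min f(x),\quad x\in R^n. \tag{1.1}$$

They generate $x_{k+1}=x_k+\alpha_kd_k$, starting with $d_0=-g_0$. Here $g_k=\nabla f(x_k)$, and we write $f_k=f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The step size is commonly required to satisfy the standard Wolfe conditions

$$f_{k+1}-f_k\le\rho\,g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\sigma g_k^Ts_k,\qquad 0<\rho<\sigma<1. \tag{1.2}$$

Three-term methods are designed to give descent directions under inexact line searches. An example is the three-term Hestenes–Stiefel (HS) method of Zhang, Zhou and Li [1],

$$d_{k+1}=-g_{k+1}+\frac{g_{k+1}^Ty_k}{s_k^Ty_k}s_k-\frac{g_{k+1}^Ts_k}{s_k^Ty_k}y_k. \tag{1.3}$$

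Using the modified gradient-difference $\bar y_k$ of [2], Guo and Wan [3] proposed

$$d_{k+1}=-g_{k+1}+\frac{g_{k+1}^T(y_k-s_k)}{w_k}s_k-\frac{g_{k+1}^Ts_k}{w_k}y_k, \tag{1.4}$$

where

$$w_k=\max\{|s_k^T\bar y_k|,\ s_k^Ty_k\},\qquad \bar y_k=y_k-\frac{g_{k+1}^Ty_k}{\|g_{k+1}\|^2}g_{k+1}.$$

They obtained $\liminf_k\|g_k\|=0$ for uniformly convex functions. Their non-convex result [3, Theorem 3] assumes a bounded level set, a gradient that is Lipschitz near it, and $s_k^Ty_k\ge\tau>0$ for all $k\ge1$. No infinite run satisfies these conditions (see Remark 1), so the non-convex case was left open.

Convergence theorems for related methods usually either assume uniform convexity or alter the update, for example by truncation [4–7]. The non-convex complexity bounds in [8, 9] use restarts. For the unmodified Polak–Ribière–Polyak (PRP) method, to which (1.4) reduces under exact line search, Das Gupta et al. [10] gave worst-case rates for strongly convex functions and exact steps.

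On the negative side, Powell [11] and Dai [12] constructed non-convex functions on which PRP or HS cycles. Recently, Diao [13] gave counterexamples for HS and BFGS with arbitrary Wolfe parameters, on functions with unbounded level sets. These works do not say how large the limiting gradient can be when the function is only mildly non-convex.

We answer this question for (1.4). In the spirit of the approximate convexity of Hyers and Ulam [14], we use the *quasiconvexity defect*

$$\eta(f)=\sup\big\{f(z)-\max\{f(x),f(x')\}:\ x,x'\in R^n,\ z\in[x,x']\big\}. \tag{1.5}$$

It vanishes exactly for quasiconvex functions. If $h_0$ is quasiconvex, then

$$\eta(h_0+b)\le\operatorname{osc}b:=\sup b-\inf b. \tag{1.6}$$

Thus a function with small defect may have many local minimizers and saddle points.

Consider the functions that are bounded below, have an $L$-Lipschitz gradient and have defect at most $\eta$. For $n\ge2$, Theorems 1 and 3 show that

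$$\frac12\,\frac{\sqrt{L\eta}}{1-\sigma}\ \le\ \sup\ \liminf_{k\to\infty}\|g_k\|\ \le\ 4\,\frac{\sqrt{L\eta}}{1-\sigma}, \tag{1.7}$$

where the supremum is over these functions and all infinite runs of (1.4) with steps satisfying (1.2). The upper bound does not involve the dimension, the initial point or the size of the level sets, and it comes with an iteration bound. Theorem 4 shows that for $\eta>0$ the same supremum is infinite for (1.3), and also for (1.4) with $w_k=s_k^Ty_k$. So the modified gradient-difference gives a guarantee that the ordinary one does not. We know of no earlier estimate of the form (1.7) for a CG method. A similar square-root scale occurs in noisy optimization [15], but here all function values and gradients are exact.

Section 2 states the algorithm and estimates its directions. Section 3 contains the convergence analysis, Section 4 the worst-case examples, and Section 5 our conclusions.

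## 2. The algorithm and its search directions

We study the algorithm of [3] with zero stopping tolerance.

**Algorithm 1 (NTTCG [3]).**

**Step 0.** Choose $x_0$ and $0<\rho<\sigma<1$. Put $d_0=-g_0$ and $k=0$.

**Step 1.** Stop if $g_k=0$.

**Step 2.** Choose any $\alpha_k>0$ for which $x_{k+1}=x_k+\alpha_kd_k$ satisfies (1.2).

**Step 3.** If $g_{k+1}\ne0$, compute $d_{k+1}$ from (1.4). Increase $k$ by one and go to Step 1.

**Assumption 1.** *The infimum $f_*=\inf f$ is finite, and $\nabla f$ is $L$-Lipschitz on $R^n$, with $L>0$.*

This assumption holds in Sections 2 and 3 unless stated otherwise. It implies

$$\|\nabla f(x)\|^2\le2L(f(x)-f_*). \tag{2.1}$$

Put $\nu=1-\sigma$. As long as the gradients are nonzero, define

$$G_k=\|g_k\|,\quad \delta_k=-g_k^Td_k,\quad a_k=-g_k^Ts_k,\quad p_k=g_{k+1}^Ts_k,\quad q_k=\frac{g_{k+1}^Tg_k}{G_{k+1}^2},$$

$$R_k=\frac{\|d_k\|}{\delta_k}=\frac{\|s_k\|}{a_k},\qquad S_k=G_kR_k,\qquad F_k=\frac{|1-q_k|\,a_k}{w_k}.$$

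Since $g_{k+1}^Ty_k=G_{k+1}^2(1-q_k)$, we have

$$w_k=\max\{|a_k+p_kq_k|,\ a_k+p_k\}, \tag{2.2}$$

$$d_{k+1}=\beta_ks_k-e_k,\qquad \beta_k=\frac{G_{k+1}^2(1-q_k)-p_k}{w_k},\qquad e_k=g_{k+1}+\frac{p_k}{w_k}y_k. \tag{2.3}$$

In proofs concerning one step we omit the subscript $k$, except on $G_k$, and write $G=G_{k+1}$. The letter $C$ denotes positive constants depending only on $\rho$, $\sigma$ and, once it is introduced, the parameter $\lambda$.

**Proposition 1.** *Algorithm 1 is well defined, $S_k\ge S_0=1$, and the following hold.*

*(i) $\delta_{k+1}=G_{k+1}^2+p_k^2/w_k$, $\ w_k\ge\nu a_k>0$, and $1/R_k\le\sqrt{La_k/\nu}$.*

*(ii) $|p_k|\le w_k/\nu$ and $|p_k|(1+|q_k|)\le3w_k/\nu$.*

*(iii) $F_k\le\min\{1+|q_k|,\ |1-q_k|/\nu\}$. If $0\le q_k\le1$, then $F_k\le1-\nu q_k$.*

*Proof.* If $\delta_k>0$, a Wolfe step exists, and $p\ge-\sigma a$ gives $w\ge a+p\ge\nu a>0$. Multiplying (2.3) by $g_{k+1}$ gives the formula for $\delta_{k+1}$, as in [3]. Hence all directions are descent directions, and $S_k\ge1$ by the Cauchy–Schwarz inequality. Also $\nu a\le s^Ty\le L\|s\|^2=LR^2a^2$, which completes (i).

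If $p\ge0$, then $p\le w$. Otherwise $|p|\le a\le w/\nu$. Together with $|pq|\le|a+pq|+a\le2w/\nu$, this proves (ii).

The identity $(1-q)a=(a+pq)-q(a+p)$ gives $F\le1+|q|$, and $w\ge\nu a$ gives $F\le|1-q|/\nu$. If $0\le q\le1$, then $w\ge a(1-\sigma q)$, so $F\le(1-q)/(1-\sigma q)\le1-\nu q$. □

**Proposition 2.** *The directions satisfy*

$$\frac{R_{k+1}}{R_k}\le F_k+C\frac{\sqrt{(L+1)a_k}}{G_{k+1}}\Big(1+\frac{G_k}{G_{k+1}}\Big), \tag{2.4}$$

$$\frac{S_{k+1}}{S_k}\le1+\frac{2\|y_k\|+\sqrt{a_k}}{\nu G_k}. \tag{2.5}$$

*Proof.* We have $\delta_{k+1}\ge G^2$ and $\delta_{k+1}\ge2G|p|/\sqrt w$. The second inequality gives

$$\frac{|p|\,\|s\|}{w\,\delta_{k+1}}\le\frac{R\sqrt{a/\nu}}{2G}. \tag{2.6}$$

By Proposition 1(ii), $\|e\|\le2(G+G_k)/\nu$. Thus (2.3) yields

$$R_{k+1}\le FR+\frac{R\sqrt{a/\nu}}{2G}+\frac{2(G+G_k)}{\nu G^2}.$$

Dividing by $R$ and using $1/R\le\sqrt{La/\nu}$ proves (2.4).

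From (1.4), $\|d_{k+1}\|\le G+2G\|y\|\|s\|/w+|p|\|s\|/w$. With (2.6) this gives $S_{k+1}\le1+R(2\|y\|+\sqrt a)/\nu$, and (2.5) follows because $S_k\ge1$. □

**Remark 1.** Suppose an infinite run satisfied the hypotheses of [3, Theorem 3]. Then $s_k$ and $y_k$ would be bounded and $w_k\ge\tau$, so $S_k$ would be bounded by (1.4). We would also have $\|s_k\|^2\ge\tau/L$. The numbers $a_k=G_k\|s_k\|/S_k$ are summable by (1.2). Hence $G_k\to0$, and so $s_k^Ty_k\to0$, a contradiction.

## 3. Convergence analysis

**Assumption 2.** *The defect satisfies $\eta(f)\le\eta<\infty$.*

### 3.1. Basic estimates

When a CG method stalls, consecutive directions become almost parallel. This is familiar from [4, 11]. We use it by moving three consecutive iterates onto a line, translating that line along the middle gradient, and applying (1.5). Put

$$U_k=G_k-\frac{g_k^Tg_{k+1}}{G_k}.$$

This measures how much the component of the gradient along $g_k$ drops during step $k$. The next proposition shows that, under a condition on $G_k$, a large drop must be preceded by a step with small $F_k$.

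**Proposition 3.** *Let Assumptions 1 and 2 hold, and let $\varepsilon>0$ and $\zeta\ge0$. Suppose that*

$$G_{k+1}\ge\varepsilon,\qquad G_k\le2(1+|q_k|)G_{k+1},\qquad (L+1)(f_k-f_{k+2})\le\varepsilon^2\zeta^2.$$

*Then, with $C_1=C_1(\rho,\sigma)$,*

$$\min\{\nu F_kG_{k+1},\ U_{k+1}\}\le2\sqrt{L\eta}+C_1\varepsilon(\zeta+\zeta^2). \tag{3.1}$$

*Proof.* Put $D=f_k-f_{k+2}>0$ and $Y=|1-q|G$, so that $\nu FG\le Y$. If $GY\le|p|$, then

$$\nu FG=\frac{\nu Ya}{w}\le\frac aG\le\frac{D}{\rho\varepsilon}\le\frac{\varepsilon\zeta^2}{\rho},$$

and (3.1) holds. It also holds if $U_{k+1}\le0$. So assume that $GY>|p|$ and $U_{k+1}>0$. Then $q\ne1$, and $\beta$ is nonzero with the sign of $1-q$. It suffices to bound $m=\min\{Y,U_{k+1}\}$.

By hypothesis, $\|y\|\le3(1+|q|)G$. Proposition 1(ii) therefore gives $\|e\|\le10G/\nu$. Since $\alpha_{k+1}=a_{k+1}/\delta_{k+1}\le D/(\rho G^2)$,

$$\xi:=\alpha_{k+1}\|e\|\le\frac{10D}{\rho\nu G}. \tag{3.2}$$

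By (2.3), the points

$$X_0=x_k-\alpha_{k+1}e,\qquad X_1=x_{k+1}-\alpha_{k+1}e=X_0+s,\qquad X_2=x_{k+2}=X_1+\alpha_{k+1}\beta s$$

are collinear. Let $v=g_{k+1}/G$ and $h_j=v^Tg_{k+j}$. Then $h_0=qG$, $h_1=G$ and $h_2=G-U_{k+1}$.

If $q<1$, the middle point is $X_1$, and $h_1$ is the largest of the three numbers. If $q>1$, the middle point is $X_0$ or $X_2$, and $h_0>h_1>h_2$. In both cases, writing $X_l$ for the middle point, we can fix a sign such that $\pm(h_l-h_i)=|h_l-h_i|$ for both $i\ne l$. Each of these two differences is at least $m$, and it is at least $Y$ if $0\in\{l,i\}$.

Let $t>0$ and $r=t+2\xi$. By Assumption 2, there is $i\ne l$ with

$$f(X_l\pm rv)\le f(X_i\pm rv)+\eta. \tag{3.3}$$

Expanding $f$ at $x_{k+j}$ gives

$$\big|f(X_j\pm rv)-(f_{k+j}\pm rh_j)\big|\le\xi_j+\frac L2(r+\xi)^2,$$

where $\xi_0=\xi G_k$, $\xi_1=\xi G$ and $\xi_2=0$. Put $H=|h_l-h_i|$. If $0\in\{l,i\}$, then

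$$G_k\le2(1+|q|)G\le4G+2Y\le4G+2H.$$

So in all cases $\xi_l+\xi_i\le5\xi G+2\xi H$, and (3.3) implies

$$tm\le(r-2\xi)H\le\eta+D+5\xi G+L(t+3\xi)^2.$$

Choose $t$ by $Lt^2=\eta+D+5\xi G+9L\xi^2$. Then

$$m\le2Lt+6L\xi\le2\sqrt{L\eta}+2\sqrt{L(D+5\xi G)}+12L\xi.$$

By (3.2), the last two terms are at most $C\varepsilon\zeta$ and $C\varepsilon\zeta^2$, respectively. □

Next we count iterations. As in the analysis of quasi-Newton methods [16], we sum the logarithmic changes of a potential. Ours is $R_k$ times a weight that depends on whether $U_k$ is large.

**Proposition 4.** *Let Assumptions 1 and 2 hold. Let $\lambda>4$, and let $\varepsilon>0$ satisfy $\varepsilon\ge\lambda\sqrt{L\eta}/\nu$. Suppose that $\varepsilon\le G_k\le\Gamma$ for $i\le k\le j$, and put*

$$K=\frac{(L+1)(f_i-f_j)}{\varepsilon^2},\qquad \Lambda=1+\log_2\frac\Gamma\varepsilon.$$

*There are $c,C>0$, depending only on $\rho,\sigma,\lambda$, such that*

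$$\frac{c\,(j-i)}{\Lambda}\le\ln\frac{S_i}{S_j}+C(K+\Lambda). \tag{3.4}$$

*Proof.* We may assume $j>i$. For $i\le k\le j$ define $\zeta_k\ge0$ and $E_k$ by

$$\varepsilon^2\zeta_k^2=(L+1)\big(f_{\max\{k-1,i\}}-f_{\min\{k+1,j\}}\big),\qquad E_k=\frac{2\nu\varepsilon}{\lambda}+C_1\varepsilon(\zeta_k+\zeta_k^2).$$

For $i\le k<j$ put $z_k=\zeta_k+\zeta_{k+1}$ and $P_k=z_k(1+z_k)^2$. Then

$$\sum_kz_k^2\le8K,\qquad \frac{\max\{E_k,E_{k+1}\}}{\nu\varepsilon}\le\frac2\lambda+CP_k,$$

and (2.4) gives

$$\frac{R_{k+1}}{R_k}\le F_k+Cz_k\frac{\varepsilon}{G_{k+1}}\Big(1+\frac{G_k}{G_{k+1}}\Big). \tag{3.5}$$

Call an index $k$ with $i<k<j$ *aligned* if $U_k\le E_k$. By convention, $j$ is aligned and $i$ is not. If $k<j$ is aligned, then

$$G_k-G_{k+1}\le U_k\le E_k,\qquad \frac{G_k}{G_{k+1}}\le1+\frac{E_k}{\varepsilon}\le C(1+z_k)^2. \tag{3.6}$$

If $k+1$ is not aligned, Propositions 3 and 1(iii) show that

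$$F_kG_{k+1}\le\frac{E_{k+1}}\nu\qquad\text{or}\qquad F_kG_{k+1}\le(1+|q_k|)G_{k+1}<\frac{G_k}2. \tag{3.7}$$

Let $W_k=1$ if $k$ is aligned, and $W_k=\sqrt\lambda\,G_k/\varepsilon$ otherwise. We estimate $T_k=R_{k+1}W_{k+1}/(R_kW_k)$ by means of (3.5).

*Case 1: $k+1$ is aligned and $k$ is not.* Since $F_k\le1+G_k/G_{k+1}$,

$$T_k\le\frac{1+Cz_k}{\sqrt\lambda}\Big(\frac\varepsilon{G_k}+\frac\varepsilon{G_{k+1}}\Big)\le\frac2{\sqrt\lambda}+CP_k.$$

*Case 2: neither is aligned.* By (3.7) and $2/\lambda<1/2$,

$$T_k\le\frac{F_kG_{k+1}}{G_k}+Cz_k\le\frac12+CP_k.$$

*Case 3: $k$ is aligned and $k+1$ is not.* In the second alternative of (3.7) we have $G_k/2<G_k-G_{k+1}\le E_k$. So both alternatives give $F_kG_{k+1}\le\max\{E_k,E_{k+1}\}/\nu$. Using (3.6),

$$T_k\le\frac{\sqrt\lambda\,F_kG_{k+1}}{\varepsilon}+CP_k\le\frac2{\sqrt\lambda}+CP_k.$$

*Case 4: both are aligned.* By (3.6),

$$T_k\le F_k+CP_k\frac{\varepsilon}{G_{k+1}},\qquad F_k\le C(1+z_k)^2.$$

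If $z_k$ is sufficiently small, then $E_k\le\nu\varepsilon/2$. Since $q_k=G_k(G_k-U_k)/G_{k+1}^2$, it then follows that

$$\frac{G_k^2}{2G_{k+1}^2}\le q_k\le\frac{G_k}{G_{k+1}}\le1+\frac\nu2.$$

For such $z_k$, Proposition 1(iii) gives $F_k\le1$, and it gives $F_k\le1-\nu/8$ when $G_{k+1}\le2G_k$.

Fix $c>0$ with $e^{-2c}>\max\{2/\sqrt\lambda,\ 1-\nu/8\}$. The four cases show that $T_k\le C(1+z_k)^3$ always. They also give $z_*=z_*(\rho,\sigma,\lambda)>0$ such that every $k$ with $z_k\le z_*$ satisfies one of the following:

(a) $\ln T_k\le-2c$;

(b) $G_{k+1}>2G_k$ and $\ln T_k\le c\,\varepsilon/G_{k+1}$.

Let $N_0$ count the indices with $z_k>z_*$. Then $N_0\le8K/z_*^2$. These indices satisfy $\ln T_k\le Cz_k^2$, so they contribute at most $CK$ to $\sum\ln T_k$.

Let $N_1$ count the other indices that satisfy (a). The remaining indices satisfy (b) and form at most $N_0+N_1+1$ blocks of consecutive integers. Within a block the gradient norm more than doubles at each step. Hence a block has length at most $\Lambda-1$ and contributes at most $c\sum_{l\ge1}2^{-l}=c$. Consequently,

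$$j-i\le(N_0+N_1+1)\Lambda,\qquad \sum_{k=i}^{j-1}\ln T_k\le CK-2cN_1+c(N_0+N_1+1).$$

On the other hand,

$$\prod_{k=i}^{j-1}T_k=\frac{\varepsilon R_j}{\sqrt\lambda\,S_i}\ge\frac{\varepsilon}{\sqrt\lambda\,\Gamma}\cdot\frac{S_j}{S_i}.$$

Therefore $c(N_0+N_1+1)\le\ln(S_i/S_j)+C(K+\Lambda)$, and (3.4) follows. □

### 3.2. Non-convex cases

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 either stops at a stationary point or satisfies*

$$\liminf_{k\to\infty}\|g_k\|\le\frac{4\sqrt{L\eta}}{1-\sigma}. \tag{3.8}$$

*Moreover, for each $\lambda>4$ there is $C=C(\rho,\sigma,\lambda)$ with the following property. If $\varepsilon>0$ and $\varepsilon\ge\lambda\sqrt{L\eta}/(1-\sigma)$, then $\|g_k\|\le\varepsilon$ for some*

$$k\le CK_\varepsilon\ln(2+K_\varepsilon),\qquad K_\varepsilon=\frac{(L+1)(f_0-f_*)}{\varepsilon^2}. \tag{3.9}$$

*Proof.* By (2.1), all gradient norms are at most $\Gamma=\sqrt{2L(f_0-f_*)}$. Suppose that an infinite run violates (3.8). Then there are $\lambda>4$, a positive $\varepsilon\ge\lambda\sqrt{L\eta}/\nu$ and an index $i$ such that $G_k\ge\varepsilon$ for all $k\ge i$. Since $S_j\ge1$ and $K\le K_\varepsilon$, the right side of (3.4) is bounded above as $j\to\infty$. The left side is not, which is a contradiction.

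For (3.9) we may assume $G_0>\varepsilon$. Then $1<\Gamma^2/\varepsilon^2\le2K_\varepsilon$, so $K_\varepsilon>1/2$ and $\Lambda\le C\ln(2+K_\varepsilon)\le CK_\varepsilon$. If $G_k>\varepsilon$ for $0\le k\le j$, then (3.4) with $i=0$ and $S_0=1$ gives $j+1\le CK_\varepsilon\ln(2+K_\varepsilon)$. □

The algorithm does not use $L$, $\eta$ or $\varepsilon$. When the level set is bounded, as in [3], the constants in (3.8) can be taken locally.

**Corollary 1.** *Let $f$ be continuously differentiable and let $\Omega=\{x:f(x)\le f_0\}$ be bounded. Let $V$ be an open convex set containing all points within distance $r_0$ of $\Omega$. Suppose that $\nabla f$ is $L$-Lipschitz on $V$, that the defect of $f$ restricted to $V$ is at most $\eta$, and that $r_0>\sqrt{\eta/L}$. Then every infinite run satisfies (3.8), without Assumptions 1 and 2.*

*Proof.* By compactness, $f_k$ and $G_k$ are bounded. Propositions 1 and 2 use the Lipschitz condition only between iterates. The proof of Proposition 3 evaluates $f$ only within distance $t+3\xi$ of an iterate. If $G_k\ge\varepsilon$ for all large $k$, then $D\to0$, $\xi\to0$ and $t\to\sqrt{\eta/L}$, so these points eventually lie in $V$. Hence Proposition 4 holds for large $i$, and the proof of (3.8) applies. □

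### 3.3. Quasiconvex cases

For $\eta=0$, Theorem 1 gives $\liminf_k\|g_k\|=0$, and (3.9) holds for every $\varepsilon>0$. Proposition 4 also gives R-linear convergence under the Polyak–Łojasiewicz inequality.

**Theorem 2.** *Let $f$ be quasiconvex and satisfy Assumption 1. Suppose that an infinite run satisfies $\|g_k\|^2\ge2\mu(f_k-f_*)$ for all $k$, where $\mu>0$. Put $\kappa=(L+1)/\mu$. There is $C=C(\rho,\sigma)$ such that, for every integer $m\ge0$,*

$$f_k-f_*\le2^{-m}(f_0-f_*)\qquad\text{whenever }k\ge Cm\kappa\ln(2+\kappa).$$

*Proof.* By (2.1), $\mu\le L$. Let $i_0=0$. Given $i_m$, put $\Delta=f_{i_m}-f_*$, and let $i_{m+1}$ be the first index with $f_k-f_*<\Delta/2$. For $i_m\le k<i_{m+1}$ we have $\mu\Delta\le G_k^2\le2L\Delta$.

Apply Proposition 4 with $\lambda=5$, $\varepsilon^2=\mu\Delta$ and $\Gamma^2=2L\Delta$. Then $K\le\kappa$, and $\Lambda=1+\frac12\log_2(2L/\mu)$ is independent of $m$. In particular, $i_{m+1}$ is finite. For $j=i_{m+1}-1$, (2.5) gives $S_{j+1}/S_j\le C\sqrt\kappa$, since $\|y_j\|\le2\Gamma$ and $a_j\le\Delta/\rho$. Thus

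$$\frac{c\,(i_{m+1}-i_m)}{\Lambda}\le\ln\frac{S_{i_m}}{S_{i_{m+1}}}+C\kappa.$$

Summing and using $S_{i_m}\ge S_0$, we obtain $i_m\le Cm\kappa\Lambda$. □

**Remark 2.** For uniformly convex functions with $L\ge1$, the proof of [3, Theorem 2] gives $O(\kappa^3)$ iterations per halving of the error. The bound in [10] for PRP with exact steps gives $O((L/\mu)^2)$. Theorem 2 gives $O(\kappa\log(2+\kappa))$ on average, for arbitrary Wolfe steps and without convexity.

## 4. Worst-case examples

We treat three methods together: Algorithm 1, the update (1.4) with $w_k=s_k^Ty_k$, and the update (1.3). For a step with $p_k=-\sigma a_k$, the denominator of the update equals $a_k\omega(q_k)$, where

$$\omega(q)=\max\{|1-\sigma q|,\nu\}\ \text{ for Algorithm 1},\qquad \omega(q)=\nu\ \text{ for the other two methods}.$$

Put $\Phi(q)=|1-q|/\omega(q)$. Points of $R^2$ are written $(t,z)$.

The next proposition turns a periodic pattern on a line into a run of the method. Orbits that flatten onto a line go back to Powell [11] and Dai [12], and Mascarenhas [17] also fits a function to a prescribed orbit. The initial phase below uses the gradient pattern of Diao [13].

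**Proposition 5.** *Fix one of the three methods and $0<\rho<\sigma<1$. Let $h=h_0+b$, where $h_0\in C^\infty(R^2)$ is quasiconvex and constant outside a compact set, $b\in C^\infty(R^2)$ has compact support, and $\sup\|\nabla^2h\|<L$. Suppose that $h(t,0)=0$ and $A(t):=\partial_zh(t,0)>0$ on an open interval $I$. Let $(\bar t_k)$ be an $m$-periodic sequence in $I$ for which $\bar Q_k=A(\bar t_k)/A(\bar t_{k+1})$ satisfies*

$$(1-\bar Q_k)(\bar t_{k+1}-\bar t_k)(\bar t_{k+2}-\bar t_{k+1})>0\ \text{ for all }k,\qquad \prod_{k=0}^{m-1}\Phi(\bar Q_k)>1. \tag{4.1}$$

*Then for each $\gamma>0$ there is a coercive $f\in C^\infty(R^2)$, with $\|\nabla^2f\|\le L$ and $\eta(f)\le\operatorname{osc}b+\gamma$, on which the method has an infinite run satisfying (1.2) and $\|g_k\|\ge\inf_IA$ for all $k$.*

*Proof.* We first build an orbit from a pair $(g_0,d_0)$ with large $R_0$. We then interpolate it, and finally add a steepest descent start.

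*Step 1: the orbit.* Put

$$t_k=\bar t_k+\frac{\vartheta}{k+1},\qquad r_k=\frac{\vartheta}{4(k+2)^2},\qquad Q_k=\frac{A(t_k)}{A(t_{k+1})}.$$

Fix $\vartheta>0$ so small that the following hold:

- the $t_k$ lie in a compact subset of $I$, and $|t_k-t_l|\ge2(r_k+r_l)$ for $k\ne l$;
- the sign condition in (4.1) holds for $t_k$ and $Q_k$;
- the numbers $\Phi(Q_k)$ are bounded away from zero, and the product of any $m$ consecutive ones exceeds a fixed constant greater than $1$.

The constants in the $O$-terms below are independent of $k$ and $R_0$.

Take any $x_0$ and any pair $(g_0,d_0)$ with $\|g_0\|=A(t_0)$, $\delta_0>0$ and $R_0$ large. Write $u_k=\operatorname{sign}(t_{k+1}-t_k)\,d_k/\|d_k\|$, and let $J$ be the quarter-turn for which $g_0^TJu_0>0$. Define recursively

$$x_{k+1}=x_k+(t_{k+1}-t_k)u_k,$$

$$\|g_{k+1}\|=A(t_{k+1}),\qquad g_{k+1}^Tu_k=\sigma g_k^Tu_k,\qquad g_{k+1}^TJu_k>0,$$

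and let $d_{k+1}$ be given by the method. Then $p_k=-\sigma a_k$.

Suppose that $R_k$ is large and $g_k^TJu_k>0$. Since $|g_k^Tu_k|=1/R_k$, the vector $g_{k+1}$ exists, and

$$g_k=A(t_k)Ju_k+O(1/R_k),\qquad g_{k+1}=A(t_{k+1})Ju_k+O(1/R_k).$$

Thus $q_k=Q_k+O(1/R_k)$. Also $a_k=O(1/R_k)$ and $\delta_{k+1}=G_{k+1}^2+O(1/R_k)$. The vectors $s_k$ and $y_k$ are bounded, and $s_k/a_k=d_k/\delta_k$. So each of the three updates gives

$$\frac{d_{k+1}}{\delta_{k+1}}=\frac{1-Q_k}{\omega(Q_k)}\,\frac{d_k}{\delta_k}+O(1).$$

Hence $R_{k+1}=\Phi(Q_k)R_k+O(1)$. By the sign condition, $u_{k+1}=u_k+O(1/R_k)$, and so $g_{k+1}^TJu_{k+1}>0$.

For sufficiently large $R_0$, induction over periods shows that the construction continues indefinitely, with $1/R_k=O(\theta^k/R_0)$ for a fixed $\theta\in(0,1)$. It follows that $u_k$ converges to a unit vector $u$ and that $x_k-t_ku$ converges, both with error $O(\theta^k/R_0)$. The methods are invariant under isometries, so we may take the latter limit as origin and $u,Ju$ as axes. Then

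$$x_k=(t_k,0)+O(\theta^k/R_0),\qquad g_k=\nabla h(t_k,0)+O(\theta^k/R_0). \tag{4.2}$$

*Step 2: interpolation.* Put $\varphi_k=\sum_{l\ge k}a_l=O(\theta^k/R_0)$. Fix a smooth $\chi:R^2\to[0,1]$ that is supported in the open unit disc and equals $1$ near $0$. Define

$$b_1(x)=\sum_{k\ge0}\chi\Big(\frac{x-x_k}{r_k}\Big)\Big[\varphi_k-h(x_k)+(g_k-\nabla h(x_k))^T(x-x_k)\Big].$$

By (4.2), the supports of the terms are disjoint for large $R_0$. For each fixed $j$, the $k$th term has $C^j$ norm $O((k+2)^{2j}\theta^k/R_0)$. Hence $b_1$ is smooth and compactly supported. For large $R_0$ it satisfies $\operatorname{osc}b_1\le\gamma$ and $\|\nabla^2(h+b_1)\|\le L$.

The function $h+b_1$ has value $\varphi_k$ and gradient $g_k$ at $x_k$. Since $\varphi_k-\varphi_{k+1}=a_k$, all these steps satisfy (1.2).

*Step 3: the start.* Let $A_0=A(t_0)$. Choose $g_{-N}$ of norm $A_0$ and put $d_{-N}=-g_{-N}$. For $-N\le k<0$, choose $g_{k+1}\perp d_k$ of norm $A_0$ with $q_k\le0$. Then $p_k=0$, and whatever the step length, all three methods give

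$$\frac{d_{k+1}}{\delta_{k+1}}=-\frac{g_{k+1}}{A_0^2}+(1-q_k)\frac{d_k}{\delta_k}.$$

So $R_{k+1}^2\ge R_k^2+A_0^{-2}$. For large $N$, the resulting pair $(g_0,d_0)$ can be used in Steps 1 and 2.

It remains to place $x_{-1},\dots,x_{-N}$, in this order. Suppose the steps from $x_{k+1}$ onward are realized by $\tilde h+b+b_1$, where $\tilde h$ is quasiconvex and constant outside a closed disc $B$. Initially $\tilde h=h_0$. Enlarge $B$ to contain the supports of $b$ and $b_1$ and all $x_l$ with $l>k$. Put

$$x_k=x_{k+1}-\alpha d_k,\qquad v=g_k/A_0,\qquad a_k=\alpha\delta_k.$$

For $x\in B$ we have $v^T(x_k-x)\ge a_k/A_0-\operatorname{diam}B$. Take $\alpha$ large, and then $r$ large. Then $B$ lies in the disc with centre $o=x_k-rv$ and radius

$$r'=r-a_k/A_0+\operatorname{diam}B+1,$$

and $A_0/L\le r'<r-2A_0/L$. Choose a smooth function $\psi$ with $0\le\psi'\le A_0$ and $|\psi''|\le L$ such that

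$$\psi=0\text{ on }[0,r'],\qquad \psi'=A_0\text{ on }[r'+2A_0/L,\ r],\qquad \psi'=0\text{ on }[r+2A_0/L,\infty).$$

Add $\psi(\|x-o\|)$ to $\tilde h$. This term vanishes on $B$ and has Hessian norm at most $L$, so the later steps and the Hessian bound are preserved. The gradient at $x_k$ is now $g_k$. The decrease from $x_k$ to $x_{k+1}$ is at least $a_k$ minus a constant independent of $\alpha$. As $\rho<1$, (1.2) holds for large $\alpha$.

The new $\tilde h$ is quasiconvex. Indeed, by quasiconvexity the constant value of the old $\tilde h$ outside $B$ is its maximum. Sublevel sets below that value are unchanged, and the others are discs or the whole plane.

At the last stage, $k=-N$, keep $\psi'=A_0$ on $[r,\infty)$. The resulting $f$ is coercive, and (1.6) gives $\eta(f)\le\operatorname{osc}b+\gamma$. Renumbering the iterates completes the proof. □

We shall use the following base function. Given a compact segment of the $t$-axis, take smooth nonnegative convex functions $\phi_1(t)$ and $\phi_2(z)$ of superlinear growth that vanish near the segment. Compose $z+\phi_1(t)+\phi_2(z)$ with a smooth nondecreasing function that is the identity near $0$ and constant on $[1,\infty)$. The result $H$ is smooth, quasiconvex, equal to $z$ near the segment, and constant outside a compact set. If the segment lies in $\{t>0\}$, this compact set can be placed in $\{t>0\}$ by taking $\phi_1$ steep enough.

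**Theorem 3.** *For all $0<\rho<\sigma<1$, $L>0$ and $\eta>0$, there is a coercive $f\in C^\infty(R^2)$, with $\|\nabla^2f\|\le L$ and $\eta(f)\le\eta$, on which Algorithm 1 has an infinite run with*

$$\|g_k\|\ge\frac{\sqrt{L\eta}}{2(1-\sigma)}\qquad\text{for all }k.$$

*Proof.* Put $\varepsilon=\sqrt{L\eta}/(2\nu)$ and $E=7\nu\varepsilon/4=\frac78\sqrt{L\eta}$. There is a smooth, odd, compactly supported function $\phi$ with

$$\phi'(0)=E,\qquad|\phi''|\le0.9L,\qquad|\phi|\le0.45\eta.$$

To see this, note that the parabola $Ez-0.45Lz^2$ has maximum $E^2/(1.8L)<0.43\eta$. Follow it to its maximum, return slowly to zero, extend oddly, and smooth the jumps of the second derivative.

Let $H$ be the base function for $[-2,2]\times\{0\}$, and put

$$h_0(x)=\varepsilon MH(x/M),\qquad b(t,z)=\chi(t/M,0)\,\phi(z).$$

Then $\operatorname{osc}b\le0.9\eta$, and $\|\nabla^2(h_0+b)\|\le0.9L+O(1/M)<L$ for large $M$. On $I=(-2M,2M)$ we have $A(t)=\varepsilon+E\chi(t/M,0)\ge\varepsilon$.

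Take the periodic sequence $-M,0,M,0,\dots$. Its ratios $\bar Q_k$ alternate between $1/q$ and $q$, where $q=1+7\nu/4$. The direction reverses exactly after the steps with ratio $q$, so the sign condition in (4.1) holds. Since $|1-\sigma q|=\nu|1-7\sigma/4|\le\nu$,

$$\Phi(q)=\frac74,\qquad \Phi(1/q)=\frac{q-1}{q-\sigma}=\frac7{11}.$$

The product over a period is $(49/44)^2>1$. Now apply Proposition 5 with $\gamma=0.1\eta$. □

In particular, [3, Theorem 3] becomes false if its hypothesis on $s_k^Ty_k$ is simply deleted, whatever the Wolfe parameters. The last theorem shows that (3.8) depends on the modified gradient-difference.

**Theorem 4.** *Consider either (1.3), or (1.4) with $w_k=s_k^Ty_k$. For all $0<\rho<\sigma<1$ and all $L,\eta,M>0$, there is a coercive $f\in C^\infty(R^2)$, with $\|\nabla^2f\|\le L$ and $\eta(f)\le\eta$, on which the method has an infinite run satisfying (1.2) and $\|g_k\|\ge M$ for all $k$.*

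*Proof.* Here $\Phi(q)=|1-q|/\nu$. Put $q=\sigma/2$, so that $\Phi(q)>1$. For a large integer $l$, let $Z=q^{-l}$ and $E=2\Phi(q)^{-l}$. We may assume $Z>3$ and $E<1$. Take the sequence of period $l+2$ given by

$$\bar t_k=q^k\quad(0\le k\le l),\qquad \bar t_{l+1}=\frac1{Z+E},$$

and let $I=(\bar t_{l+1}/2,\,2)$.

Let $H$ be the base function for $[1/2,\,2/\bar t_{l+1}]\times\{0\}$, constant outside a compact subset of $\{t>0\}$. Define $h_0(t,z)=H(1/t,z/t)$ for $t>0$, and extend it by the constant value of $H$. The map $(t,z)\mapsto(1/t,z/t)$ is a projective involution of the half-plane, so it preserves compact convex sets. Thus $h_0$ is smooth, quasiconvex and constant outside a compact set. It equals $z/t$ near $I\times\{0\}$.

For $x=(t,z)$, put

$$b(x)=-2Ez\,\chi\Big(\frac{x-(\bar t_{l+1},0)}{r}\Big).$$

For all sufficiently small $r>0$, we have $A\ge1/2$ on $I$, $A(\bar t_k)=q^{-k}$ for $0\le k\le l$, and $A(\bar t_{l+1})=Z-E$. Moreover,

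$$\operatorname{osc}b\le4Er,\qquad\|\nabla^2(h_0+b)\|\le C_\chi E/r, \tag{4.3}$$

where $C_\chi$ depends only on $\chi$. Here $r$ is chosen after $l$, so that $\|\nabla^2h_0\|\le E/r$.

The ratios are $\bar Q_k=q$ for $k<l$, $\bar Q_l=Z/(Z-E)$ and $\bar Q_{l+1}=Z-E$. The direction reverses exactly after the last two steps, whose ratios exceed $1$. Also

$$\prod_{k=0}^{l+1}\Phi(\bar Q_k)=\Phi(q)^l\,\frac{E}{\nu(Z-E)}\,\frac{Z-E-1}{\nu}=\frac{2(Z-E-1)}{\nu^2(Z-E)}>1.$$

So (4.1) holds.

Finally, replace $h(x)$ by $c_1h(x/c_2)$, with $c_1,c_2>0$ chosen so that the two bounds in (4.3) become $\eta/2$ and $L/2$. Scale $I$ and $\bar t_k$ by $c_2$. This preserves (4.1) and multiplies the values of $A$ by

$$\frac{c_1}{c_2}=\frac{\sqrt{L\eta}}{4E\sqrt{C_\chi}}.$$

Since $E\to0$ as $l\to\infty$, this factor exceeds $2M$ for large $l$. Apply Proposition 5 with $\gamma=\eta/2$. □

**Remark 3.** All steps in these examples have $p_k\in\{0,-\sigma a_k\}$, so they also satisfy the strong Wolfe conditions. They are chosen among the admissible steps, and we do not claim that a particular line search routine would return them. Adding variables on which $f$ does not depend preserves Assumptions 1 and 2. Hence the lower bounds hold for that class in every dimension $n\ge2$.

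## 5. Conclusions

We have analyzed the Guo–Wan algorithm on functions that are bounded below, have an $L$-Lipschitz gradient and have quasiconvexity defect at most $\eta$. In dimension at least two, its worst-case value of $\liminf_k\|g_k\|$ under Wolfe steps is of order $\sqrt{L\eta}/(1-\sigma)$. No truncation, restart or positive lower bound on $s_k^Ty_k$ is needed. For $\eta>0$, no finite bound exists once the modified gradient-difference is removed.

Two questions remain open. The best constant in (1.7) is only known to lie between $1/2$ and $4$. We also do not know whether the logarithmic factors in Theorems 1 and 2 are necessary.
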